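# The price of non-intrusive model combination for learning dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid model of a dynamical system is often a sum of two components, each with its own training routine. Wu, Chamoin and Li showed that for linear hypothesis spaces the best sum can be found non-intrusively, by only calling the two routines on modified targets. We ask how much accuracy non-intrusiveness costs when a hypothesis space is nonlinear, and we determine the worst-case cost exactly. If the secants of the two spaces have cosine at most $c$, the loss relative to optimal joint training is multiplied by $1/(1-2c)$, or by $1/(1-2c^2)$ when one space is linear. We attain this factor to any accuracy with a dimension-free number of calls. Any smaller factor requires exponentially many calls, even on problems that an intrusive method solves with sixteen linear regressions. The original alternating algorithm loses exactly the square of this factor. Averaging $k$ members of each space divides the price by exactly $k$, until it reaches one.

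## 1. Introduction

Many dynamical systems are best described by adding models of different types, such as a linear diffusion term and a nonlinear reaction term. Training the sum jointly is intrusive, since it requires access to the inside of both training codes. Wu, Chamoin and Li [1] proposed instead to fit each model in turn to the residual of the other, as in backfitting [2]. For closed linear subspaces they proved convergence to the jointly optimal model, so non-intrusiveness costs no accuracy. Their experiments also use neural networks, where this guarantee is unavailable. This raises a question about their formulation itself: *how much worse than joint training must the best non-intrusive method be?*

The existing theory does not settle this. Alternating projections remain optimal for convex sets [3], but the nonconvex results are mostly local [4, 5], or assume bounds on the curvature of the sets [6]. The closest work we know is that of Hegde and Baraniuk [7]. They consider two arbitrary sets whose secants have cosine at most $c$. For $c<1/11$, their Lemma 3 gives a limiting loss within a factor $(1+9c)/(1-11c)$ of the optimum. Nonconvexity is also known to cost a factor of two in contraction estimates [8], and optimal guarantees have been identified within the family of iterative thresholding methods [9]. These results concern particular algorithms or families of algorithms.

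In this work we find the optimal factor over all non-intrusive methods. When only $c$ is known, our results are as follows.

| Worst-case loss / optimal loss | Two arbitrary spaces, $c<1/2$ | One convex space, $c<1/\sqrt2$ |
|---|---|---|
| Alternating algorithm of [1] | $(1-2c)^{-2}$ | $(1-2c^2)^{-2}$ |
| Best method with a dimension-free number of calls | $(1-2c)^{-1}$ | $(1-2c^2)^{-1}$ |

All four entries are exact, and outside these ranges the factors are infinite. The full result also allows finer information about angles, and outputs that average several members of each space.

Our algorithm uses known ingredients. Its potential, a loss plus a fraction of a variance, has the form of the Q-aggregation functional [10]. Its update is a Frank–Wolfe step with a nearest-point oracle [11]. Its final pass is the Maurey–Jones–Barron argument [12]; see [13] for related randomization over sums of nonconvex sets. Hiding a random direction is a standard device in oracle lower bounds [14]. The new points are that the angle controls the variance of the ensemble *relative to the optimal loss*, and that the resulting constant cannot be improved.

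Section 2 formulates the problem. Section 3 presents the algorithm and the theorems. Section 4 gives worked examples and discusses limitations, and Section 5 concludes. The proofs are in Appendix A.

## 2. Problem formulation

### 2.1. Learning dynamics with two hypothesis spaces

Consider dynamics $x_{n+1}=F(x_n)$. We regard $F$ as an element of a real Hilbert space $\mathcal F$, whose squared norm is the mean square over the training states. Let $\mathcal G,\mathcal H\subset\mathcal F$ be nonempty hypothesis spaces. As in [1], the training routines are maps $P_{\mathcal G},P_{\mathcal H}$ that return a nearest member to any given target. The best loss available to joint training is

$$L_*=\inf_{g\in\mathcal G,\ h\in\mathcal H}\|F-g-h\|^2 .$$

We do not assume that $L_*=0$.

### 2.2. An example: diffusion with two candidate pointwise terms

Let the values $u_j$ on a periodic grid of at least three sites be independent, with mean zero and variance one. Put $D_j=u_{j-1}-2u_j+u_{j+1}$, and average the loss over the sites. Let $\mathcal G$ consist of the diffusion terms $\mu_jD_j$ with arbitrary coefficients, and let $\mathcal H=\{0,u_j\}$. The target is one Euler step of the heat equation,

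$$F=u_j+\tfrac13D_j=\tfrac13(u_{j-1}+u_j+u_{j+1}).$$

Here $L_*=0$. However, $F\perp\mathcal G$ and $\|F\|^2=\frac13<\frac23=\|F-u_j\|^2$. Both routines return zero, and alternating between them never makes progress.

### 2.3. General formulation of the price of non-intrusiveness

A *non-intrusive method* knows $F$ and may use unlimited computation and randomness. Its only access to $\mathcal G$ and $\mathcal H$ is to call $P_{\mathcal G}$ and $P_{\mathcal H}$ on adaptively chosen targets. It returns a *model of width $k$* by exhibiting members $g_1,\dots,g_k\in\mathcal G$ and $h_1,\dots,h_k\in\mathcal H$, which define

$$\tilde F=\frac1k\sum_{j=1}^k(g_j+h_j).$$

Width one is the problem posed in [1]. We seek the smallest ratio $\|F-\tilde F\|^2/L_*$ that can be guaranteed with a number of calls independent of the dimension. The answer depends on the following angles.

**Definition 1 (Angles of order $s$).** For $\mathcal S\subset\mathcal F$ and $s\ge1$, let

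$$D_s(\mathcal S)=\Big\{\sum_{j=0}^sa_jf_j:\ f_j\in\mathcal S,\ \sum_{j=0}^sa_j=0\Big\}.$$

Define $\cos\theta_s$ as the least nonnegative number such that $|\langle u,v\rangle|\le\cos\theta_s\,\|u\|\|v\|$ for all $u\in D_s(\mathcal G)$ and $v\in D_s(\mathcal H)$.

The number $\cos\theta_1$ is the secant incoherence of [7]. For linear subspaces, every $\theta_s$ equals the minimum angle in [1].

**Assumption 1.**

1. Numbers $0\le c_1\le c_2\le\dots\le1$ with $\cos\theta_s\le c_s$ are known.
2. One of two settings is specified. In setting (N), both spaces are arbitrary, and we put $p=1$. In setting (L), $\mathcal G$ is closed and convex, for instance linear, and we put $p=2$.

Write $c_\infty=\lim_sc_s$, and define

$$\kappa=\min_{1\le s\le\infty}\Big(1+\frac1s\Big)c_s^p\in[0,1],\qquad \Pi_k=\max\Big\{1,\frac1{k(1-\kappa)}\Big\},\tag{1}$$

with $\Pi_k=\infty$ if $\kappa=1$. We will show that $\Pi_k$ is the exact price. Knowing only the secant cosine means taking $c_s=1$ for $s\ge2$, which gives $\kappa=\min\{2c_1^p,1\}$.

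## 3. Methodology

### 3.1. Non-optimality of the alternating algorithm

The algorithm of [1] starts from $h^0=P_{\mathcal H}(F)$ and iterates

$$g^n=P_{\mathcal G}(F-h^n),\qquad h^{n+1}=P_{\mathcal H}(F-g^n).$$

**Theorem 1 (Exact loss of alternation).** *Under Assumption 1, if $2c_1^p<1$, then*

$$\lim_{n\to\infty}\|F-g^n-h^n\|^2\le\frac{L_*}{(1-2c_1^p)^2}.$$

*The constant is best possible, whatever the values of $c_2,c_3,\dots$ If $2c_1^p\ge1$, no finite constant is valid.*

The proof is in Appendix A.1. In the extremal examples all iterates coincide. Extrapolating between successive iterates, as the acceleration scheme of [1] does, therefore cannot help.

### 3.2. The averaged model combination algorithm

We make two changes. The residual is amplified before it is passed to a routine, and the answer is averaged into the current component. The working components $g,h$ are thus means of ensembles, whose total variance we denote by $V$. A final pass converts these means into members of the hypothesis spaces. The ensembles themselves need not be stored.

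Suppose $\kappa<1$. Choose $s$ attaining the minimum in (1), and set

$$\alpha=1-c_s^p,\qquad\beta=1-\kappa .$$

Then $0<\beta\le\alpha\le1$ and $\alpha-\beta=(1-\alpha)/s$.

> **Algorithm 1: The averaged model combination algorithm**
>
> **Require:** $P_{\mathcal G}$, $P_{\mathcal H}$, step $t\in(0,1)$, iteration count $n$, width $k$.
>
> 1. Set $h\gets P_{\mathcal H}(F)$, $g\gets P_{\mathcal G}(F-h)$, $V\gets0$.
> 2. Repeat $n$ times:
>    - $r\gets F-g-h$.
>    - $\Delta_{\mathcal H}\gets P_{\mathcal H}(h+r/\alpha)-h$.
>    - $\Delta_{\mathcal G}\gets P_{\mathcal G}(g+r/\alpha)-g$ in (N), and $\Delta_{\mathcal G}\gets0$ in (L).
>    - $g\gets g+t\Delta_{\mathcal G}$ and $h\gets h+t\Delta_{\mathcal H}$.
>    - $V\gets(1-t)V+t(1-t)(\|\Delta_{\mathcal G}\|^2+\|\Delta_{\mathcal H}\|^2)$.
>    - In (L), refit $g\gets P_{\mathcal G}(F-h)$.
> 3. Among the $n+1$ states $(g,h,V)$, keep one minimizing $\|F-g-h\|^2+\beta V$. Set $r\gets F-g-h$.
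> 4. For $j=1,\dots,k$:
>    - $h_j\gets P_{\mathcal H}(h+kr)$, then $r\gets r-(h_j-h)/k$.
>    - $g_j\gets P_{\mathcal G}(g+kr)$, then $r\gets r-(g_j-g)/k$.
> 5. Return $\tilde F=\frac1k\sum_j(g_j+h_j)$.

Step 1 is residual learning, and we denote its loss by $L_0$. For $k=1$, Step 4 is one ordinary sweep of the alternating algorithm.

### 3.3. Convergence analysis

**Theorem 2 (Attaining the price).** *Under Assumption 1, suppose $\kappa<1$. Let $0<\epsilon\le1$ and $t=\epsilon\alpha\beta/64$. Algorithm 1 makes $2(n+k+1)$ calls and returns a model of width $k$ with*

$$\|F-\tilde F\|^2\le\Pi_k\,\max\Big\{(1+\epsilon)L_*,\ e^{-n\epsilon^2\beta^2/256}L_0\Big\}.$$

The proof is in Appendix A.2. The estimate is global, and it requires no smoothness or boundedness of the hypothesis spaces.

Width $k\ge1/(1-\kappa)$ matches the loss of optimal joint training up to $1+\epsilon$, and this width does not grow as $\epsilon\to0$. In contrast, the usual ensemble bound [12] leaves an additive error of order $\mathrm{diam}^2/k$, where diam is the diameter of the space.

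### 3.4. Optimality among non-intrusive methods

**Theorem 3 (The price cannot be lowered).** *Fix a setting, bounds $(c_s)$, a width $k$, and a number $\rho$ with $1\le\rho<\Pi_k$. There exist an integer $M$ and $a>0$ with the following property. For every $d\ge2$, there are a target $F\in\mathbb R^{2M(d+1)}$ and a random pair $(\mathcal G,\mathcal H)$, with exact routines and satisfying Assumption 1, such that:*

1. *$\mathcal H$ is a union of $M+1$ linear subspaces. So is $\mathcal G$ in (N), while in (L) it is a fixed linear subspace.*
2. *For every non-intrusive method making at most $Q$ calls, the probability that it returns a model of width $k$ with*
$$\|F-\tilde F\|^2\le\rho L_*+a\|F\|^2$$
*is at most $2Qe^{-ad}$.*
3. *If $k=1$ and $c_s=1$ for $s\ge2$, one can take $M=3$. If also $2c_1^p>1$, one can take $L_*=0$.*

The proof is in Appendix A.3. These instances have $L_0\le\|F\|^2$. For $\rho>\Pi_k$, Theorem 2 therefore achieves a bound of the form in item 2 with a number of calls independent of $d$. For $\rho<\Pi_k$, the number must be exponential in $d$.

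The obstruction comes from non-intrusiveness alone. In item 3, each nonlinear routine selects the best of four fixed regression dictionaries. An intrusive method can read the dictionaries and try every pair, which takes sixteen least-squares fits in (N) and four in (L).

## 4. Worked examples

### 4.1. Reaction-diffusion equation

**Problem.** Keep the data and the space $\mathcal G$ of Section 2.2, but allow any square-integrable target. Let $\mathcal H$ be any family of square-integrable functions of $u_j$, such as networks with a fixed architecture and bounded weights.

**Methods.** We have $\mathbb E[D_j\mid u_j]=-2u_j$ and $\mathbb ED_j^2=6$. Hence $\cos^2\theta_s\le2/3$ for every $s$, and we may use $\alpha=\beta=1/3$.

**Results.** On every such grid, Algorithm 1 approaches a loss of at most $3L_*$ with one network, and at most $L_*$ with an average of three.

For the instance of Section 2.2 the run is explicit. If $h=bu_j$, then $g=bD_j/3$ and $r=(1-b)F$. The amplified target $h+3r$ has inner product $1$ with $u_j$, so the routine returns $u_j$. Thus $b=1-(1-t)^n$ after $n$ steps. The criterion in Step 3 equals $(1-b)/3$, so the last state is kept. Once $b>1/4$, the final sweep with $k=1$ recovers $F$ exactly.

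### 4.2. Two sparse libraries

**Problem.** Each routine selects at most $q$ terms from its own orthonormal library. Inner products between the two libraries are at most $\gamma$ in absolute value.

**Methods.** A secant has at most $2q$ nonzero coefficients, so Cauchy–Schwarz gives $\cos\theta_1\le2q\gamma$.

**Results.** If $q\gamma\le1/8$, we can take $c_1=1/4$, which is outside the range of [7]. Theorem 1 guarantees a factor $4$ for alternation. Theorem 2 gives a factor $2(1+\epsilon)$ with $q$ terms per library, and $1+\epsilon$ with $2q$ terms.

### 4.3. Discussion

Exact training is not essential. Suppose each call has squared error within $\eta$ of the minimum, with the convex routine in (L) still exact. Then Theorem 2 holds with $L_*+3\eta$ in place of $L_*$, and with $2\eta$ added to the bound. This is checked at the end of Appendix A.2.

The exponential cost in Theorem 3 is of the right type. Suppose $\mathcal G$ is a known subspace of dimension $d$, that $c_1<1$, and that a pair $(g,h)$ of loss $L$ is available. Any pair $(g^*,h^*)$ of loss at most $L$ satisfies

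$$(1-c_1^2)\|g^*-g\|^2\le\|g^*+h^*-g-h\|^2\le4L.$$

The ball in $\mathcal G$ so defined has a $\sqrt{\epsilon L}$-net with at most $\big(1+4/\sqrt{\epsilon(1-c_1^2)}\big)^d$ points. Call $P_{\mathcal H}(F-g')$ at each net point $g'$. Taking $g^*=P_{\mathcal G}(F-h^*)$ and using Pythagoras, the best resulting loss is at most $L_*+\epsilon L$. The price can thus be avoided when the linear model has very few parameters.

The results have three limitations. They concern the one-step training loss. They require upper bounds on the angles. They are also worst-case statements, so particular hypothesis spaces may be cheaper to combine. We have not tested Algorithm 1 numerically.

## 5. Conclusion

Non-intrusive combination loses nothing for linear hypothesis spaces, but for nonlinear ones it has the exact worst-case price (1). Alternation can pay considerably more, while amplifying the residual and averaging the answers attains it. Whenever the price is finite, it can be exchanged for a fixed increase in model width. Finding the optimal dependence of the number of calls on $\epsilon$ and $\kappa$ remains open.

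## Appendix A. Proofs

Put $\chi=1$ in (N) and $\chi=0$ in (L). If $|\langle u,v\rangle|\le c\|u\|\|v\|$, then

$$\|u+v\|^2\ge(1-c^p)\big(\chi\|u\|^2+\|v\|^2\big).\tag{A.1}$$

Indeed, $2c\|u\|\|v\|$ is bounded both by $c(\|u\|^2+\|v\|^2)$ and by $\|u\|^2+c^2\|v\|^2$.

### A.1. Proof of Theorem 1

Let $\alpha_1=1-c_1^p>1/2$. The loss does not increase at any half-step, so it converges, and

$$\eta_n:=\|F-g^n-h^n\|^2-\|F-g^n-h^{n+1}\|^2\longrightarrow0.$$

Fix $g^*\in\mathcal G$ and $h^*\in\mathcal H$. Write

$$r=F-g^n-h^n,\quad u=g^*-g^n,\quad v=h^*-h^n,\quad w=u+v,\quad e=F-g^*-h^*=r-w.$$

The optimality of $h^{n+1}$ gives $2\langle r,v\rangle\le\|v\|^2+\eta_n$. The optimality of $g^n$ gives $2\langle r,u\rangle\le\chi\|u\|^2$, where convexity is used in (L). By (A.1),

$$2\alpha_1\langle r,w\rangle\le\|w\|^2+\eta_n .$$

Completing the square yields

$$\alpha_1^2\|r\|^2\le\|w-\alpha_1r\|^2+\eta_n=\|(1-\alpha_1)r-e\|^2+\eta_n.$$

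Hence $(2\alpha_1-1)\|r\|\le\|e\|+\sqrt{\eta_n}$. Let $n\to\infty$ and take the infimum over $g^*,h^*$. This proves the bound.

For sharpness, take unit vectors $u,v$ with $\langle u,v\rangle=-c_1$, and let $\mathcal H=\{0,v\}$.

- In (N), let $\mathcal G=\{0,u\}$ and $w=u+v$.
- In (L), let $\mathcal G=\mathbb Ru$ and $w=c_1u+v$.

In both cases $\cos\theta_s=c_1$ for all $s$, and $w\in\mathcal G+\mathcal H$. Also $\langle w,v\rangle=\alpha_1$ and $\langle w,u\rangle=\chi\alpha_1$.

Take $F=\tau w$ with $0<\tau<1/(2\alpha_1)$. Both routines return zero on $F$, so the loss remains $\tau^2\|w\|^2$, whereas $L_*\le(1-\tau)^2\|w\|^2$. The ratio $\tau^2/(1-\tau)^2$ tends to $(2\alpha_1-1)^{-2}$ as $\tau\uparrow1/(2\alpha_1)$.

If $2c_1^p\ge1$, use the same examples with a cosine $c\le c_1$ such that $2c^p\uparrow1$. ∎

### A.2. Proof of Theorem 2

At each state, $g$ and $h$ are the means of finitely supported probability measures $\nu_{\mathcal G}$ on $\mathcal G$ and $\nu_{\mathcal H}$ on $\mathcal H$. Initially these are point masses. An update with answer $f$ replaces $\nu$ by $(1-t)\nu+t\delta_f$. In (L), $\nu_{\mathcal G}$ is always the point mass at $g$.

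Let $V_{\mathcal H}=\int\|f-h\|^2\,d\nu_{\mathcal H}(f)$, and define $V_{\mathcal G}$ likewise. The formula for the variance of a mixture shows that $V=V_{\mathcal G}+V_{\mathcal H}$. A nearest point does at least as well as a random member, so for every $y\in\mathcal F$,

$$\|h+y-P_{\mathcal H}(h+y)\|^2\le\|y\|^2+V_{\mathcal H}.\tag{A.2}$$

The same holds for $\mathcal G$.

**Lemma 1.** *For $g^*\in\mathcal G$ and $h^*\in\mathcal H$, the vectors $u=g^*-g$ and $v=h^*-h$ satisfy*

$$\alpha\big(\chi\|u\|^2+\|v\|^2\big)\le\|u+v\|^2+(\alpha-\beta)V.$$

*Proof.* Suppose first that $s$ is finite. Draw $s$ samples from each measure, all independently, with sample means $\hat g,\hat h$. Then $g^*-\hat g\in D_s(\mathcal G)$ and $h^*-\hat h\in D_s(\mathcal H)$. Apply (A.1) to these vectors and take expectations. Since $V_{\mathcal G}=0$ in (L), we obtain

$$\|u+v\|^2+V/s\ge\alpha\big(\chi\|u\|^2+\|v\|^2+V/s\big).$$

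Now use $(1-\alpha)/s=\alpha-\beta$. If $s=\infty$, apply this argument with the bound $c_\infty$ at every finite order, and pass to the limit. ∎

*Proof of Theorem 2.* For a state with residual $r=F-g-h$, define

$$J=\|r\|^2+\alpha V,\qquad E=\|r\|^2+\beta V.$$

Then $(\beta/\alpha)J\le E\le J$.

**(1) One iteration.** Let $\Delta=\Delta_{\mathcal G}+\Delta_{\mathcal H}$, and let $J^+$ be the next value of $J$. The refit in (L) cannot increase $J$. Expanding the updates gives

$$J^+\le J-t\Gamma+t^2\|\Delta\|^2,\qquad
\Gamma=2\langle r,\Delta\rangle-\alpha\big(\|\Delta_{\mathcal G}\|^2+\|\Delta_{\mathcal H}\|^2\big)+\alpha V.$$

Take $g^*,h^*,u,v$ as in Lemma 1. Since $\|\Delta_{\mathcal H}-r/\alpha\|\le\|v-r/\alpha\|$,

$$2\langle r,\Delta_{\mathcal H}\rangle-\alpha\|\Delta_{\mathcal H}\|^2\ge2\langle r,v\rangle-\alpha\|v\|^2.$$

Similarly,

$$2\langle r,\Delta_{\mathcal G}\rangle-\alpha\|\Delta_{\mathcal G}\|^2\ge2\langle r,u\rangle-\alpha\chi\|u\|^2.$$

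In (L) this reads $\langle r,u\rangle\le0$, which holds because $g=P_{\mathcal G}(F-h)$ and $\mathcal G$ is convex. Adding the two inequalities and applying Lemma 1,

$$\Gamma\ge2\langle r,u+v\rangle-\|u+v\|^2+\beta V=E-\|F-g^*-h^*\|^2.$$

Thus $\Gamma\ge E-L_*$.

Next, (A.2) with $y=r/\alpha$ gives $\|\Delta_{\mathcal H}\|^2\le4\|r\|^2/\alpha^2+2V_{\mathcal H}$, and likewise for $\mathcal G$. Hence

$$\|\Delta\|^2\le16\|r\|^2/\alpha^2+4V\le16J/\alpha^2.$$

Altogether,

$$J^+\le J-t(E-L_*)+16t^2J/\alpha^2.\tag{A.3}$$

**(2) The selected state.** If $E>(1+\epsilon)L_*$, then

$$E-L_*\ge\frac{\epsilon E}2\ge\frac{\epsilon\beta J}{2\alpha}.$$

With $t=\epsilon\alpha\beta/64$, inequality (A.3) becomes $J^+\le(1-\epsilon^2\beta^2/256)J$. So either some state has $E\le(1+\epsilon)L_*$, or this contraction holds at every iteration. Initially $J=L_0$. The state selected in Step 3 therefore satisfies

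$$E\le\max\big\{(1+\epsilon)L_*,\ e^{-n\epsilon^2\beta^2/256}L_0\big\}.$$

**(3) The final pass.** By (A.2) with $y=kr$, each choice of $h_j$ increases $\|r\|^2$ by at most $V_{\mathcal H}/k^2$. Each choice of $g_j$ increases it by at most $V_{\mathcal G}/k^2$. At the end, $r=F-\tilde F$. Therefore

$$\|F-\tilde F\|^2\le\|F-g-h\|^2+V/k\le\Pi_kE.\qquad∎$$

For the inexact routines of Section 4.3, the lower bound on $\Gamma$ loses at most $2\eta$, and the upper bound on $\|\Delta\|^2$ gains at most $8\eta$. Since $8t\le1$, inequality (A.3) holds with $L_*+3\eta$ in place of $L_*$. The final pass adds at most $2\eta/k$.

### A.3. Proof of Theorem 3

The construction uses an integer $M>\max\{k,2\}$ and numbers $\delta\in(0,1/2]$, $\mu\in[0,1]$, all chosen in step (4). Put $\sigma^2=1-2\delta^2$ with $\sigma>0$.

Let $w_1,\dots,w_M\in\mathbb R^{M-1}$ be the unit vertices of a regular simplex. Thus $\sum_jw_j=0$, and $\langle w_i,w_j\rangle=-1/(M-1)$ for $i\ne j$. If at most $q<M$ of the vectors $a_1,\dots,a_M$ are nonzero, Cauchy–Schwarz gives

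$$\Big\|\sum_jw_j\otimes a_j\Big\|^2=\frac{M\sum_j\|a_j\|^2-\|\sum_ja_j\|^2}{M-1}\ge\omega_q\Big\|\sum_ja_j\Big\|^2,\qquad\omega_q=\frac{M-q}{q(M-1)}.\tag{A.4}$$

**(1) The instance.** Let

$$\mathcal F=\mathbb R^{2d}\oplus\mathcal P_1\oplus\mathcal P_2,\qquad\mathcal P_i=\mathbb R\oplus(\mathbb R^{M-1}\otimes\mathbb R^{d+1}),$$

where the sums are orthogonal. This space has dimension $2M(d+1)$. Define isometries from $\mathbb R^d$ into the first summand by

$$I_1y=(y,0),\qquad I_2y=\big(-\mu y,\sqrt{1-\mu^2}\,y\big).$$

Write $[y,\tau,b]_i$ for the vector with component $I_iy$ in $\mathbb R^{2d}$, component $(\tau/\delta,b)$ in $\mathcal P_i$, and no other component. For $z$ uniform on the unit sphere of $\mathbb R^d$, set

$$A_{ij}=\big\{[\delta x,\ \tau,\ w_j\otimes(x,\sigma\tau)]_i:\ x\in\mathbb R^d,\ \tau\in\mathbb R\big\},$$

$$B_i=\mathbb R\,[z,1,0]_i,\qquad\mathcal S_i=A_{i1}\cup\dots\cup A_{iM}\cup B_i.$$

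Only the lines $B_i$ depend on $z$. The routine for $\mathcal S_i$ projects onto the first nearest subspace in the order listed.

- In (N), take $\mathcal G=\mathcal S_1$, $\mathcal H=\mathcal S_2$ and $F=[0,1,0]_1+[0,1,0]_2$.
- In (L), take $\mathcal G=I_1\mathbb R^d$, $\mathcal H=\mathcal S_2$ and $F=[0,1,0]_2$.

Let $m=2/p$ be the number of nonlinear spaces, so that $\|F\|^2=m/\delta^2$.

**(2) The angles.** Let $s\le M-2$ and $u=[y,\tau,b]_i\in D_s(\mathcal S_i)$. Then $u$ lies in a sum of at most $s+1$ of the listed subspaces. Let $X$ and $T$ be the sums of the parameters $x$ and $\tau$ of its components in the $A_{ij}$.

If $B_i$ is one of these subspaces, then $y=\delta X+(\tau-T)z$. Also, (A.4) gives $\|b\|^2\ge\omega_s(\|X\|^2+\sigma^2T^2)$. By Cauchy–Schwarz,

$$\|y\|^2\le(\delta\|X\|+|T|+|\tau|)^2\le\Lambda_s\Big(\frac{\tau^2}{\delta^2}+\|b\|^2\Big),\qquad\Lambda_s=\delta^2+\frac{\delta^2+\sigma^{-2}}{\omega_s}.$$

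Otherwise $y=\delta X$, and $\|y\|^2\le\delta^2\|b\|^2/\omega_{s+1}$. Since $\omega_s\le4\omega_{s+1}$ and $4\delta^2\le1$, this is at most $\Lambda_s\|b\|^2$.

In either case $\|y\|^2\le\lambda_s\|u\|^2$, where $\lambda_s=\Lambda_s/(1+\Lambda_s)$. For $s>M-2$ the same bound holds with $\lambda_s=1$. The two hypothesis spaces interact only through $\langle I_1y,I_2y'\rangle=-\mu\langle y,y'\rangle$. In both settings we conclude that

$$\cos^p\theta_s\le\mu^p\lambda_s.\tag{A.5}$$

For fixed $s$, we have $\lambda_s\to s/(s+1)$ as $\delta\to0$ and $M\to\infty$.

**(3) The losses.** Take $h^*=[z,1,0]_2$. Take $g^*=[z,1,0]_1$ in (N), and $g^*=\mu I_1z$ in (L). Direct calculation gives

$$L_*\le m(1-\mu^p).\tag{A.6}$$

Now consider a model of width $k$ that uses no nonzero member of $B_1$ or $B_2$. Each of its nonlinear components, say $[y,T,b]_i$, lies in a sum of at most $k$ of the $A_{ij}$. By (A.4), the residual in $\mathcal P_i$ has squared norm at least

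$$\frac{(1-T)^2}{\delta^2}+\omega_k\sigma^2T^2\ \ge\ \ell:=\Big(\delta^2+\frac1{\omega_k\sigma^2}\Big)^{-1}.$$

Its loss is therefore at least $m\ell$. Moreover, $\ell\to1/k$ as $\delta\to0$ and $M\to\infty$.

**(4) The parameters.** Since $1\le\rho<\Pi_k$, we have $\kappa>0$ and $\rho(1-\kappa)<1/k$. Choose $\mu$ with

$$\mu^p<\kappa,\qquad\rho(1-\mu^p)<1/k.$$

By (1), $c_s^p\ge\kappa s/(s+1)$ for every $s$. This is at least $\mu^p$ for all but finitely many $s$. For the remaining $s$, it is at least $\mu^p\lambda_s$ once $\delta$ is small and $M$ is large. Assumption 1 then follows from (A.5).

We may also ensure that $\ell>\rho(1-\mu^p)$. Fix

$$0<a<\min\big\{\delta^4/2,\ \delta^2\big(\ell-\rho(1-\mu^p)\big)\big\}.$$

Then (A.6) gives $m\ell>\rho L_*+a\|F\|^2$. None of these choices depends on $d$.

In the situation of item 3, only $s=1$ is constrained, and $\omega_1=1$ for every $M$. Thus $M=3$ already gives $\lambda_1\to1/2$ and $\ell\to1$ as $\delta\to0$. If $2c_1^p>1$, we can take $\mu=1$, and (A.6) gives $L_*=0$.

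**(5) The lines stay hidden.** Consider a call to the routine for $\mathcal S_i$ with target $f$. Put $y=I_i^*f$ and $\zeta=\langle f,[0,1,0]_i\rangle$. The projection of $f$ onto $B_i$ has length

$$\frac{|\zeta+\langle y,z\rangle|}{\sqrt{1+\delta^{-2}}}.$$

Choose $\tau=\pm1$ with $\tau\zeta=|\zeta|$. Choose $x$ with $\|x\|=\delta$ and $\langle x,y\rangle=\delta\|y\|$. The corresponding vectors $f_j\in A_{ij}$ satisfy

$$\|f_j\|^2=\delta^4+\delta^{-2}+\delta^2+\sigma^2\le1+\delta^{-2},\qquad\frac1M\sum_j\langle f,f_j\rangle=|\zeta|+\delta^2\|y\|,$$

where the second identity uses $\sum_jw_j=0$. Consequently, whenever

$$|\langle y,z\rangle|\le\delta^2\|y\|,\tag{A.7}$$

some $A_{ij}$ is at least as near to $f$ as $B_i$. The routine then answers exactly as if $B_i$ were absent. For fixed $y$, condition (A.7) fails with probability at most $2e^{-d\delta^4/2}$. This follows from the spherical cap bound $\Pr(z_1\ge t)\le e^{-dt^2/2}$, valid for $0\le t<1$ [15, Lemma 2.2].

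Fix the method's random choices, and run it with the lines $B_i$ removed. Its at most $Q$ targets and its output do not depend on $z$. With probability at least $1-2Qe^{-d\delta^4/2}$, every target sent to a nonlinear routine satisfies (A.7). By induction on the calls, the actual run then coincides with this one.

A fixed nonzero vector belongs to $B_i$ with probability zero. Almost surely on this event, the output therefore either fails to be a model of width $k$, or has loss at least $m\ell>\rho L_*+a\|F\|^2$. Averaging over the method's random choices completes the proof. ∎
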